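# Bootstrap Inference After Arbitrary Model Selection on a Resample

Claude

*Autonomous unpublished manuscript*

Once a model has been chosen from the data, the usual confidence intervals for its parameters can have the wrong coverage. Data splitting repairs this for every selection rule, but it gives up the information in the observations used for selection. Conditional methods recover that information, but their theory needs normal data or a rule of special form. We show that the bootstrap can have both advantages. The model is selected from one resample that omits a nonvanishing fraction of n independent and identically distributed observations. The rule is then rerun on further resamples. The split-sample p values of the resamples that return the same model are averaged, within a random window, with weights inversely proportional to the normal density. Suppose that, with the model held fixed, the estimator is asymptotically linear, has a consistent standard error, and satisfies a Lindeberg condition. Then this average is asymptotically uniform, conditionally on the selected model. The convergence is uniform over all selection rules, however many variables they use and however improbable the selected model is. The resulting interval for a parameter of the selected model is never longer than the splitting interval. As the window widens, it approaches the classical full-sample interval when selection is consistent, and the normal-theory carving interval when the rule has a normal limit.

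KEY WORDS: Conditional coverage; Data carving; Data splitting; Out-of-bag estimator; Selective inference; Stein's method.

## 1. INTRODUCTION

In a regression study, selecting the explanatory variables is seldom the last step. One usually also wants confidence intervals for the coefficients in the chosen model. Shao (1996) proved that a bootstrap selection procedure becomes consistent when the bootstrap sample size is reduced. His first argument for using the bootstrap was that the same resamples could serve for both selection and inference. The intervals that he proposed treat the selected model as fixed. Consistency justifies this at each fixed parameter value, but not uniformly (Leeb and Pötscher 2005).

Several remedies exist. Simultaneous intervals (Berk, Brown, Buja, Zhang, and Zhao 2013) protect against all candidate models and widen with their number. Two other approaches give coverage conditionally on the selected model:

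1. *Data splitting* (Cox 1975; Rinaldo, Wasserman, and G'Sell 2019) selects with one part of the data and estimates with the other. It needs no assumption on the selection rule. But if 90% of the data are used for selection, then the interval is $\sqrt{10}$ times as long as the classical one, even when the choice of model was never in doubt.

2. *Conditional inference* (Lee, Sun, Sun, and Taylor 2016) uses the distribution of the full-sample estimator given the selection. Applied after a split, it is called *data carving* (Fithian, Sun, and Taylor 2014). It is exact in normal and other exponential family models, but it requires the probability of selection as a function of the data.

Extensions of the second approach restrict the rule. Tian and Taylor (2018) and Panigrahi (2023) treated randomized rules driven by asymptotically normal statistics. Liu, Markovic-Voronov, and Taylor (2022) learned the selection probability by rerunning the rule on bootstrap data, assuming that it depends on an approximately normal summary. Gunsilius, Van Dijcke, and Wüthrich (2026) corrected a full-sample selection by replaying it on subsamples, under a stability condition linking the two sample sizes. Normal-theory conditional pivots can indeed fail for nonnormal data when the dimension grows (Tibshirani, Rinaldo, Tibshirani, and Wasserman 2018).

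Our main finding is that carving needs no assumption on the rule. Each resample that selects the reported model supplies a standardized estimate $U_b$, computed from the observations that it omits. Apart from a window factor, our pivot is

$$\frac{\sum_b \Phi(U_b)/\phi(U_b)}{\sum_b 1/\phi(U_b)},$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. It is asymptotically uniform given the selected model, under essentially the conditions that justify data splitting. The rule may delete outliers, cross-validate a lasso, or search among neural networks. We only have to be able to rerun it. Other ways of combining many splits (Meinshausen, Meier, and Bühlmann 2009; Guo and Shah 2025) test hypotheses that do not change with the split, and they do not condition on a selection.

Section 2 describes the procedure for linear regression. Section 3 states the general theorems and applies them to other models. The Appendix contains the proofs.

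## 2. LINEAR MODELS

Let $Z_i=(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed (iid). The dimension $p$ of $\mathbf x_i$ and the distribution of $Z_i$ may depend on $n$.

### 2.1 The Parameter of Interest

A model is a subset $\alpha$ of $\{1,\ldots,p\}$, and $\mathbf x_\alpha$ is the corresponding subvector of $\mathbf x$. Define

$$\boldsymbol\beta_\alpha=(E\mathbf x_\alpha\mathbf x_\alpha')^{-1}E\mathbf x_\alpha y,\qquad \theta_\alpha=\mathbf c_\alpha'\boldsymbol\beta_\alpha,$$

where $\mathbf c_\alpha$ is a given unit vector. If model $\alpha$ is correct, then $\boldsymbol\beta_\alpha$ holds the true coefficients. Otherwise it gives the best linear predictor from $\mathbf x_\alpha$. For a selected model $\hat\alpha$ and $0<a<1/2$, we seek an interval $I$ with

$$P\{\theta_\alpha\in I\mid\hat\alpha=\alpha\}\to1-2a. \tag{1}$$

Write $z_a=\Phi^{-1}(1-a)$.

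### 2.2 The Bootstrap Procedure

Fix $n$ nonnegative integer multiplicities, exactly $d$ of which are zero, and put $f=d/n$. A *resample* assigns these multiplicities to the observations by a uniformly random permutation. Its *omitted set* $O$ consists of the $d$ indices that receive zero. Multiplicities 0 and 1 give subsampling. Bootstrapping $m$ pairs has this form conditionally on its multiplicities, with $f\approx e^{-m/n}$.

A *selection rule* is any measurable, possibly randomized, map from a resample to a model. It may be, for example, Shao's procedure run within the resample.

The procedure has two tuning constants, $h>0$ and $L\ge1$. Let $k(u)=\max(1-|u|/h,0)$. Independently of the data and of each other, draw $\eta$ with density $k/h$ and $\omega$ uniformly from $[1,2]$. Put $B=\lceil e^{L\omega}\rceil$; thus $L=\log n$ gives between $n$ and $n^2$ resamples.

1. Draw independent resamples $b=0,1,\ldots,B$ and apply the rule to each. Report the model $\hat\alpha$ selected by resample 0. Let $\mathcal M$ be the set of all $b$, including 0, that select $\hat\alpha$.

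2. For $b\in\mathcal M$, let $\hat\theta_b$ be the least squares estimate of $\theta_{\hat\alpha}$ from the omitted set $O_b$. Let $\hat s>0$ be the sandwich standard error computed from $O_0$.

3. Put $U_b(\theta)=(\hat\theta_b-\theta)/\hat s$ and $k_b=k\{(\hat\theta_b-\hat\theta_0)/\hat s-\eta\}$. Define

$$F(\theta)=\frac{\sum_{b\in\mathcal M}k_b\,\Phi\{U_b(\theta)\}/\phi\{U_b(\theta)\}}{\sum_{b\in\mathcal M}k_b/\phi\{U_b(\theta)\}},\qquad I=\{\theta:a\le F(\theta)\le1-a\}. \tag{2}$$

If the model never recurs, then $I$ is the splitting interval $\hat\theta_0\pm z_a\hat s$.

### 2.3 The Reason for the Weights

A normal calculation motivates (2). Let $Y$ and $U$ be the standardized estimates from the included and the omitted observations. Suppose that they are independent standard normal variables before selection, and that $\alpha$ is selected with probability $q(Y)$. The full-sample statistic is $W=\sqrt{1-f}\,Y+\sqrt f\,U$. Its distribution function given selection, evaluated at the observed $W$, is

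$$\frac{\int\Phi\{u(y)\}q(y)\phi(y)\,dy}{\int q(y)\phi(y)\,dy},\qquad u(y)=\frac{W-\sqrt{1-f}\,y}{\sqrt f}. \tag{3}$$

Resampling keeps $W$ fixed. Among the resamples that select $\alpha$, the density of $Y$ is therefore proportional to $q(y)\phi(y)\phi\{u(y)\}$. The weight $1/\phi(U)$ cancels the last factor, so (3) can be estimated without knowing $q$.

This argument does not apply to a general rule. The rule need not depend on any asymptotically normal statistic, and conditioning on a rare selection can destroy every normal approximation for the full sample. Our proof instead uses the fact that an observation cannot influence a resample that omits it.

### 2.4 Coverage and Length

Fix constants $p_0$, $C_0$, and $f_0>0$. Consider all distributions and all models with at most $p_0$ variables for which:

- $y$ and the components of $\mathbf x_\alpha$ have sixth moments at most $C_0$;
- the smallest eigenvalue of $E\mathbf x_\alpha\mathbf x_\alpha'$ is at least $1/C_0$;
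- the influence function $\mathbf c_\alpha'(E\mathbf x_\alpha\mathbf x_\alpha')^{-1}\mathbf x_\alpha(y-\mathbf x_\alpha'\boldsymbol\beta_\alpha)$ has variance at least $1/C_0$.

Nothing is assumed about the other variables. Let $f\ge f_0$, $L\to\infty$, and $L/\sqrt n\to0$. Then for each fixed $h$,

$$\sup\big|P\{\theta_\alpha\in I\mid\hat\alpha=\alpha\}-(1-2a)\big|\to0, \tag{4}$$

where the supremum is over these distributions and models, over $p$, and over all rules with $P\{\hat\alpha=\alpha\}>0$.

Result (4) is a special case of Theorem 1. The moment bounds make the usual least squares expansion and the consistency of the sandwich estimator hold uniformly. They also bound the third moment of the influence function, so condition C3 below holds with $\kappa=(L\sqrt n)^{-1/2}$.

Now let $p$ and the distribution be fixed, and suppose that the linear model holds. Apply a consistent rule, such as Shao's, to subsamples containing a fixed fraction of the data. By Theorem 3, as $n\to\infty$ and then $h\to\infty$, $I$ becomes the interval that one would compute from all $n$ observations if the smallest correct model were known.

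### 2.5 Discussions

*2.5.1 The Omitted Fraction.* In data splitting, a smaller $f$ improves selection but always lengthens the interval. For (2), the limiting length under consistent selection does not depend on $f$. A smaller $f$ does call for a wider window and more resamples.

*2.5.2 Computation.* The function $F$ is monotone, so the endpoints of $I$ can be found by bisection. The rule is not rerun when $\theta$ or $\mathbf c_\alpha$ changes. The window prevents a few extreme estimates from dominating the weights. Randomizing $B$ makes it unlikely that the expected number of recurrences is of order 1. Theorem 1(b) gives conditions under which a fixed $B$ suffices.

*2.5.3 Coarser Selections.* When $p$ is large, an entire model may seldom recur although a particular variable does. If the parameter attached to variable $j$ does not depend on the rest of the model, then the theory can be applied to the rule that reports only whether $j$ is selected.

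## 3. GENERAL RESULTS

The observations may now take values in any space, and the models may form any countable set. Model $\alpha$ has a real parameter $\theta_\alpha$, an estimator $\hat\theta_\alpha$, and a positive standard error $\hat s_\alpha$, which are used in (2). The distribution, the rule, the model $\alpha$, and the estimator may all depend on $n$. We assume that $P\{\hat\alpha=\alpha\}>0$ and write $Q$ for probability conditional on $\hat\alpha=\alpha$.

### 3.1 Asymptotically Linear Estimators

We use the following conditions:

C1. The $Z_i$ are iid, and $f\ge f_0$ for a constant $f_0>0$.

C2. There are a number $s>0$ and a function $\psi$, with $E\psi(Z_1)=0$ and $dE\psi^2(Z_1)=1$, such that on a sample of $d$ iid observations,

$$(\hat\theta_\alpha-\theta_\alpha)/s=\sum_{i=1}^d\psi(Z_i)+o_p(1),\qquad \hat s_\alpha/s=1+o_p(1).$$

C3. There are numbers $\kappa=\kappa_n$ such that $dE[\psi^2(Z_1)1\{|\psi(Z_1)|>\kappa\}]\to0$ and $\kappa L\to0$.

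None of these conditions involves the selection rule.

**Theorem 1.** Fix $h>0$ and assume C1 and C2. Then

$$\sup_{0\le u\le1}\big|Q\{F(\theta_\alpha)\le u\}-u\big|\to0, \tag{5}$$

and hence (1) holds, in either of the following cases:

(a) $B$ is drawn as in Section 2.2, $L\to\infty$, and C3 holds.

(b) $B$ is nonrandom, $BP\{\hat\alpha=\alpha\}\to\infty$, and C3 holds with $L$ replaced by $1-\log P\{\hat\alpha=\alpha\}$.

Because the sequences are arbitrary, (a) holds uniformly over all rules and over any class of distributions and models on which C2 and C3 hold uniformly.

We next consider length. Let $s_n=s\sqrt f$, which is the standard error for a sample of size $n$. Let $g(O)$ be the probability, given the data, that a resample with omitted set $O$ selects $\alpha$. Its average over $O$, denoted by $\pi_\alpha$, is the bootstrap probability of selecting $\alpha$.

**Theorem 2.** (a) The set $I$ is always an interval of length at most $2z_a\hat s$, the length of the splitting interval.

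(b) Assume the conditions of Theorem 1(a), and let $f$ converge to a limit in $(0,1)$. For each $\epsilon>0$ there are $h$ and $\delta>0$, depending only on $\epsilon$, $a$, and that limit, such that for every sequence of rules,

$$\limsup_{n\to\infty}Q\{\pi_\alpha\ge1-\delta,\ \operatorname{length}(I)>(1+\epsilon)2z_as_n\}\le\epsilon.$$

Part (a) is the counterpart of a bound of Kivaranovic and Leeb (2024) for normal data.

Finally, we compare (2) with normal-theory carving in the setting where the latter applies.

C4. The fraction $f$ converges to a limit in $(0,1)$. There is a function $\boldsymbol\psi$ with values in $\mathbb R^r$, $r$ fixed, whose first component is $\psi$. It has mean zero, $d\operatorname{var}\boldsymbol\psi(Z_1)$ is the identity matrix, and it satisfies Lindeberg's condition. For a uniformly drawn $O$,

$$g(O)-q(\mathbf Y)\to0\ \text{ in probability},\qquad \mathbf Y=\sqrt{f/(1-f)}\,\sum_{i\notin O}\boldsymbol\psi(Z_i).$$

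Here $q:\mathbb R^r\to[0,1]$ is fixed, almost everywhere continuous, and not almost everywhere zero.

Put $\mathbf W=\sqrt f\sum_{i=1}^n\boldsymbol\psi(Z_i)$ and $\Pi(\mathbf w)=Eq(\sqrt{1-f}\,\mathbf w+\sqrt f\,\boldsymbol\zeta)$, where $\boldsymbol\zeta$ is standard normal. The carving pivot for the value $\theta_\alpha+ts_n$ is

$$F_\infty(t)=\frac{\int_{-\infty}^{W_1}\phi(w-t)\Pi(w,W_2,\ldots,W_r)\,dw}{\int_{-\infty}^{\infty}\phi(w-t)\Pi(w,W_2,\ldots,W_r)\,dw}.$$

Let $I_\infty=\{\theta_\alpha+ts_n:a\le F_\infty(t)\le1-a\}$. When $\mathbf W$ is exactly normal and $\Pi$ is known, the one-sided tests based on $F_\infty$ are uniformly most powerful unbiased, conditionally on selection (Fithian et al. 2014).

**Theorem 3.** Assume C4 and the conditions of Theorem 1(a). Let $D$ be the larger of the two distances between corresponding endpoints of $I$ and $I_\infty$. Then for every $\epsilon>0$,

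$$\lim_{h\to\infty}\limsup_{n\to\infty}Q\{D>\epsilon s_n\}=0.$$

In particular, suppose that $P\{\hat\alpha=\alpha\}\to1$ and that $f$ has a limit in $(0,1)$. Then C4 holds with $r=1$ and $q\equiv1$, and $I_\infty$ is the classical interval $\theta_\alpha+s_nW_1\pm z_as_n$.

Here $\theta_\alpha+s_nW_1$ is the linear approximation to the full-sample estimator. Thus not knowing $q$ or $\boldsymbol\psi$ costs nothing in the limit.

### 3.2 Nonlinear Regression and Generalized Linear Models

Suppose that model $\alpha$ is fitted by a smooth estimating equation, as in nonlinear least squares or quasi-likelihood. Let $\theta_\alpha$ be a component of the solution of the population equation. Then C2 is the standard expansion of an M estimator, together with consistency of its sandwich variance. It does not require model $\alpha$ to be correct. If the standardized influence function has a bounded third moment, then C3 holds whenever $L=o(\sqrt n)$.

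Theorems 1–3 therefore apply whenever this fixed-model theory is available. No expansion is needed that holds simultaneously over the candidate models.

### 3.3 Autoregressive Time Series

Consider a stationary series with absolute regularity coefficients $\beta_{\rm mix}(j)$. Take $Z_1,\ldots,Z_n$ to be blocks of equal length, separated by gaps of length $j_n$. The rule may choose the lags of an autoregression from the resampled blocks in any way.

**Corollary 1.** Suppose that the conditions of Theorem 1(a) hold for independent copies of a block, and let $\tau_n=n\beta_{\rm mix}(j_n)$. If $\tau_n/P\{\hat\alpha=\alpha\}\to0$, then (5) holds. If $\tau_n\to0$ and the conditions hold uniformly over the models, then $P\{\theta_{\hat\alpha}\in I\}\to1-2a$.

This follows because the joint law of the blocks is within total variation distance $\tau_n$ of the law of independent blocks (Yu 1994). For a geometrically mixing series of length $N$, one may take $n\approx N^{1/2}$ and $j_n\approx N^{1/4}$. The gaps then discard a vanishing fraction of the data.

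## 4. CONCLUSIONS

The resamples on which a selection rule is run can also be used to correct the subsequent inference. The interval (2) is asymptotically exact for every rule and is never longer than the splitting interval. With a wide window, it approaches full-sample precision when the selection is stable.

The results have three limitations. The reported model comes from a resample and not from all of the data. The target is the parameter of that model, which need not equal a true coefficient if the model is incorrect. The coverage statement is asymptotic: the worst-case bound in our proof decreases only like $(\log B)^{-1/2}$, and we have not studied finite-sample accuracy.

## APPENDIX: PROOFS

Throughout, $E_*$ averages over a uniformly drawn $d$-subset $O$ with the data held fixed. The symbols $o_p$ and $O_p$ refer to $Q$, and we write $\theta=\theta_\alpha$.

A *selection weight* is a function $g$ of $O$ and the data that takes values in $[0,1]$, has positive mean, and does not depend on $Z_i$ for $i\in O$. The function $g$ of Section 3.1 is one example. For any selection weight, let $\pi=E_*g$. Let $\nu$ be the distribution of $O$ with density $g/\pi$, and let $Q_g$ be the joint law of the data and $O$ with density $g/E\pi$. Two facts are immediate:

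(F1) Under $Q_g$, given $O$ and the observations outside $O$, the observations in $O$ are iid with their original law.

(F2) Under $Q_g$, the law of $O$ given the data is $\nu$. A function $X$ of the data has mean $E(\pi X)/E\pi$.

Truncate $\psi$ at $\kappa$ and recenter it. By C3, this changes the sum in C2 by $o(1)$ in mean square. After doubling $\kappa$, we may therefore assume that $|\psi|\le\kappa$, $E\psi=0$, and $1\ge dE\psi^2\to1$. Write $\psi_i=\psi(Z_i)$ and

$$U=U(O)=\sum_{i\in O}\psi_i,\qquad V=\sum_{i\in O}\psi_i^2,\qquad T=\sum_{i=1}^n\psi_i,\qquad\|\psi\|^2=\sum_{i=1}^n\psi_i^2.$$

By (F1), the law of $(U,V)$ is the same under every $Q_g$. Under that law, $U$ is asymptotically standard normal, $EU^2=EV\le1$, and $\epsilon_n=E|V-1|\to0$.

### Two Lemmas

The first lemma is a version of the level-one inequality for Boolean functions (see Talagrand 1996). Soloff, Barber, and Willett (2024) used a related bound to show that bagging is stable.

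**Lemma 1.** If a distribution $\nu$ on $d$-subsets has density at most $e^\lambda$, then $e_i=\nu\{i\in O\}-f$ satisfies $\sum_ie_i^2\le\lambda$. Consequently,

$$|fT-E_\nu U|\le\sqrt\lambda\,\|\psi\|,\qquad\big|f\|\psi\|^2-E_\nu V\big|\le\kappa\sqrt\lambda\,\|\psi\|. \tag{A.1}$$

*Proof.* Let $A(\mathbf t)=E_*\exp\sum_it_i(1\{i\in O\}-f)$. A given set of $j$ indices lies in $O$ with probability at most $f^j$. If all $t_i\ge0$, then expanding $\prod_i[1+(e^{t_i}-1)1\{i\in O\}]$ shows that $A(\mathbf t)$ is at most its value for independent indicators. By Hoeffding's lemma, that value is at most $e^{\|\mathbf t\|^2/8}$.

Passing to the complement of $O$ gives the same bound if all $t_i\le0$. The Cauchy–Schwarz inequality then gives $A(\mathbf t)\le e^{\|\mathbf t\|^2/4}$ for every $\mathbf t$. By Jensen's inequality under $\nu$, $\sum_it_ie_i\le\lambda+\|\mathbf t\|^2/4$. Take $t_i=2e_i$.

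For (A.1), note that $E_\nu U-fT=\sum_i\psi_ie_i$ and $E_\nu V-f\|\psi\|^2=\sum_i\psi_i^2e_i$. ∎

The second lemma is the main step. It applies the leave-one-out argument of Stein (1972) to a homogeneous function of bootstrap averages. Homogeneity makes every error term proportional to $\pi$, so the bound survives division by an arbitrarily small selection probability.

**Lemma 2.** Fix the following twice continuously differentiable functions:

- $\mathbf v=(v_0,v_1,v_2)'$ on $\mathbb R$, with $v_0\equiv1$, whose components are bounded above and away from zero and have bounded first and second derivatives;
- $H$ on $(0,\infty)^3$, homogeneous of degree 1;
- $\chi$ on $[0,\infty)$, vanishing on $[3,\infty)$.

For a selection weight $g$, put

$$\ell=\log(1/\pi),\qquad\mathbf M=E_\nu\mathbf v(U),\qquad\mathbf S=E_\nu\{\dot{\mathbf v}(U)-U\mathbf v(U)\},$$

where a dot denotes a derivative. If $L\ge1$ and $\kappa L\le1$, then

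$$\big|E_{Q_g}\{\chi(\ell/L)\,\nabla H(\mathbf M)'\mathbf S\}\big|\le C(L^{-1/2}+\kappa L+\epsilon_n),$$

where $C$ depends only on $\mathbf v$, $H$, $\chi$, and $f_0$.

*Proof.* Define

$$\mathbf N=E_*\{g\,\mathbf v(U)\}=\pi\mathbf M,\qquad\mathbf N^{(i)}=f^{-1}E_*\big[g\,1\{i\in O\}\,\mathbf v(U-\psi_i)\big].$$

These vectors lie in a fixed convex set of the form

$$\{\mathbf x:0\le x_0\le1,\ x_0/C\le x_j\le Cx_0,\ j=1,2\}.$$

On this set let $\Psi(\mathbf x)=\chi\{\log(1/x_0)/L\}H(\mathbf x)$, which is zero for $x_0\le e^{-3L}$. Homogeneity and Euler's identity give

$$\|\nabla\Psi-\chi\nabla H\|\le C/L,\qquad|\Psi-\mathbf x'\nabla\Psi|\le Cx_0/L,\qquad\|\nabla^2\Psi\|\le C/x_0. \tag{A.2}$$

Also, $\nabla\Psi$ is bounded. The vector $\mathbf N^{(i)}$ does not depend on $Z_i$. Hence, under the original law of the data,

$$E\sum_{i=1}^n\psi_i\Psi(\mathbf N^{(i)})=0. \tag{A.3}$$

If $\pi<fe^{-3L}$, then $N_0^{(i)}\le\pi/f<e^{-3L}$. In that case every term of the sum vanishes, and so does $\chi(\ell/L)$.

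Suppose now that $\pi\ge fe^{-3L}$, so that $\ell\le CL$. The density of $\nu$ is at most $e^\ell$, so (A.1) yields

$$\|\psi\|^2\le C(1+E_\nu V),\qquad|T|\le C\{E_\nu|U|+\sqrt L\,(1+E_\nu V)\}. \tag{A.4}$$

By Taylor's formula,

$$\Psi(\mathbf N^{(i)})=\{\Psi(\mathbf N)-\mathbf N'\nabla\Psi(\mathbf N)\}+\nabla\Psi(\mathbf N)'\mathbf N^{(i)}+R_i. \tag{A.5}$$

At the point $(1-t)\mathbf N+t\mathbf N^{(i)}$, the coordinate $x_0$ is at least $(1-t)\pi$. The integral form of the remainder carries the factor $1-t$. Thus (A.2) gives $|R_i|\le C\|\mathbf N^{(i)}-\mathbf N\|^2/\pi$.

Let $\nu_j$ have density $gv_j(U)/N_j$, which is at most $C/\pi$. Then

$$N_j^{(i)}-N_j=f^{-1}N_j(\nu_j\{i\in O\}-f)+O(\pi|\psi_i|).$$

Applying Lemma 1 to each $\nu_j$, we obtain

$$\sum_i|\psi_iR_i|\le C\kappa\pi(L+\|\psi\|^2). \tag{A.6}$$

For the middle term of (A.5), expand $\mathbf v$ about $U$:

$$\begin{aligned}f\sum_i\psi_i\mathbf N^{(i)}&=\pi E_\nu\sum_{i\in O}\psi_i\mathbf v(U-\psi_i)\\&=\pi E_\nu\{U\mathbf v(U)-V\dot{\mathbf v}(U)+O(\kappa V)\}\\&=-\pi\mathbf S+O\{\pi E_\nu(|V-1|+\kappa V)\}.\end{aligned}\tag{A.7}$$

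Multiply (A.5) by $f\psi_i$ and sum over $i$. Use (A.2), (A.4), (A.6), and (A.7), together with $\nabla H(\mathbf N)=\nabla H(\mathbf M)$ and $\|\mathbf S\|\le C(1+E_\nu|U|)$. The result is

$$\begin{aligned}&\Big|f\sum_i\psi_i\Psi(\mathbf N^{(i)})+\pi\chi(\ell/L)\nabla H(\mathbf M)'\mathbf S\Big|\\&\qquad\le C\pi E_\nu\{(L^{-1/2}+\kappa L)(1+|U|+V)+|V-1|\}.\end{aligned}$$

Take expectations, apply (A.3), and divide by $E\pi$. Facts (F1) and (F2) complete the proof. ∎

### Proof of Theorem 1

Let $\rho=\Phi/\phi$. This function is positive and increasing, and

$$\dot\rho(u)-u\rho(u)=1,\qquad\rho(u)+\rho(-u)=1/\phi(u).$$

We first prove (a).

*Step 1: The window is a further selection.* Let $g$ be as in Section 3.1, and let $\nu_\alpha$ have density $g/\pi_\alpha$. Under $Q$, the data and $O_0$ have law $Q_g$. Put

$$U_0=U(O_0),\qquad c=U_0+\eta,\qquad x=T-c.$$

For each real $x$, the function

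$$g_x(O)=g(O)\,k\Big(x-\sum_{i\notin O}\psi_i\Big)$$

is a selection weight whenever its mean is positive. At the realized $x$, it equals $g(O)k\{U(O)-c\}$.

Given the data and $O_0$, the variable $x$ has density $h^{-1}k(x-\sum_{i\notin O_0}\psi_i)$. By Bayes's formula, the data and $O_0$ have law $Q_{g_x}$ given $x$. From now on, $\pi$, $\nu$, and $\ell$ refer to $g_x$. Define

$$F^\circ=\frac{E_\nu\rho(U)}{E_\nu\rho(U)+E_\nu\rho(-U)}.$$

Given the data alone, $x$ has density $\pi/(h\pi_\alpha)$. Hence

$$Q\{\pi/\pi_\alpha\le\epsilon,\ |c|\le A\}\le2A\epsilon/h.$$

Because $c=O_p(1)$ and $\pi\le\pi_\alpha$, it follows that

$$\log(\pi_\alpha/\pi)=O_p(1). \tag{A.8}$$

*Step 2: Removing the Monte Carlo and estimation errors.* Let $J=1\{L\omega>\ell\}$. We claim that

$$F(\theta)=JF^\circ+(1-J)\Phi(U_0)+o_p(1). \tag{A.9}$$

Let $K=|\mathcal M|-1$. Given the data and $B$, it is binomial with parameters $B$ and $\pi_\alpha$. By (A.8), $\log(B\pi_\alpha)=L\omega-\ell+O_p(1)$. The variable $\omega$ is independent of $\ell$, so $Q\{|L\omega-\ell|\le A\}\le2A/L\to0$ for each $A$.

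Therefore, with probability tending to 1, $K=0$ if $J=0$, and $K$ exceeds any given constant if $J=1$. When $K=0$, C2 and (F1) give $F(\theta)=\Phi(U_0)+o_p(1)$.

For the other case, represent the matching omitted sets as the first $K$ terms of a sequence $O_1',O_2',\ldots$. Given the data, this sequence is iid with law $\nu_\alpha$ and independent of $(K,B,O_0,\eta)$. The data and each $O_j'$ have joint law $Q_g$. So by C2 and (F1), the standardized estimate from $O_j'$ differs from $U(O_j')$ by an error $r_j=o_p(1)$. Given the data and $O_0$, these errors are iid and independent of $K$. Hence

$$E_Q\Big[1\{K\ge1\}K^{-1}\sum_{j\le K}\min(1,|r_j|)\Big]\le E_Q\min(1,|r_1|)\to0.$$

The center of the window in (2) is $U_0(\theta)+\eta=c+o_p(1)$. The functions $(u,c)\mapsto k(u-c)\rho(\pm u)$ are bounded and Lipschitz when $c$ is restricted to a bounded set. By Chebyshev's inequality, on $\{J=1\}$,

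$$K^{-1}\sum_{b\in\mathcal M}k_b\rho\{\pm U_b(\theta)\}=(\pi/\pi_\alpha)E_\nu\rho(\pm U)+o_p(1).$$

The two leading terms sum to at least $\pi/\pi_\alpha$. Thus (A.8) gives (A.9).

*Step 3: Two identities.* Let $G$ be infinitely differentiable with compact support in $(0,1)$. For any $\chi$ as in Lemma 2, we show that

$$E_Q\{\chi(\ell/L)\dot G(F^\circ)\}\to0,\qquad E_Q[\chi(\ell/L)\dot G\{\Phi(U_0)\}]\to0. \tag{A.10}$$

In both cases we apply Lemma 2 conditionally on $x$. Its bound does not depend on $x$.

For the first limit, choose $R>2h$ so that the support of $G$ lies in $(\Phi(2h-R),\Phi(R-2h))$. Let $v_1$ be smooth, positive, and nondecreasing, equal to $\rho$ on $[-R,R]$, and constant on each side outside $[-R-1,R+1]$. Let $v_2(u)=v_1(-u)$ and

$$H(\mathbf M)=(M_1+M_2)\,G\{M_1/(M_1+M_2)\}.$$

Under $\nu$, all values of $U$ lie in $[c-h,c+h]$. There are two cases.

- If this interval is not contained in $[-R,R]$, then $F^\circ$ and $M_1/(M_1+M_2)$ are both at least $\Phi(R-2h)$ or both at most $\Phi(2h-R)$. So $\dot G(F^\circ)=0$ and $\nabla H(\mathbf M)=0$.
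- If it is contained in $[-R,R]$, then $M_1/(M_1+M_2)=F^\circ$, $S_1=1$, and $S_2=-1$. Moreover, $\partial H/\partial M_1-\partial H/\partial M_2=\dot G(F^\circ)$.

In both cases $\nabla H(\mathbf M)'\mathbf S=\dot G(F^\circ)$, which proves the first limit.

For the second limit, let $w=G(\Phi)/\phi$. This function is smooth with compact support, and $\dot w(u)-uw(u)=\dot G\{\Phi(u)\}$. Take $v_1=w+A$ with $A>\sup|w|$, $v_2\equiv1$, and $H(\mathbf M)=M_1-AM_0$. Then $\nabla H(\mathbf M)'\mathbf S=E_\nu\dot G\{\Phi(U)\}$, and (F2) gives the result.

*Step 4: Conclusion.* By uniform approximation, (A.10) also holds for the continuous function $\chi(t)=P\{\omega>t\}$. Averaging over $\omega$ in (A.9) gives

$$E_Q\dot G\{F(\theta)\}=E_Q\dot G\{\Phi(U_0)\}+o(1)\to\int_0^1\dot G(u)\,du=0.$$

The number $F(\theta)$ lies between $\Phi\{U_0(\theta)-2h\}$ and $\Phi\{U_0(\theta)+2h\}$, so its laws are tight in $(0,1)$. Every limit law integrates all such $\dot G$ to zero and is therefore uniform. This proves (a).

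For (b), let $p_n=P\{\hat\alpha=\alpha\}$. By (F2), $Q\{\pi_\alpha\le\epsilon p_n\}\le\epsilon$. So $K\to\infty$ in probability, and the argument of Step 2 gives $F(\theta)=F^\circ+o_p(1)$. Choose $L$ with $L/(1-\log p_n)\to\infty$ and $\kappa L\to0$. By (A.8), $\ell/L=o_p(1)$. The first limit in (A.10), with $\chi(0)=1$, now gives $E_Q\dot G\{F(\theta)\}\to0$. The proof ends as in Step 4. ∎

### Proof of Theorem 2(a)

Regard $F$ as a function of $u=U_0(\theta)$, where $\theta$ now varies. The $k_b$ and the differences $U_b(\theta)-u$ do not depend on $u$. Let $w_b$ be the weights $k_b/\phi(U_b)$, normalized to sum to 1. Differentiation gives

$$\frac{dF}{du}=\sum_bw_b\big[\phi(U_b)+U_b\{\Phi(U_b)-F\}\big].$$

The function $t\mapsto\phi(t)+t\{\Phi(t)-F\}$ has derivative $\Phi(t)-F$, so its minimum is $\phi\{\Phi^{-1}(F)\}$. Hence $d\Phi^{-1}(F)/du\ge1$. The set of $u$ with $|\Phi^{-1}(F)|\le z_a$ is therefore an interval of length at most $2z_a$. ∎

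### Proof of Theorems 3 and 2(b)

Under C4, $P\{\hat\alpha=\alpha\}\to Eq(\boldsymbol\zeta)>0$. Thus convergence in probability carries over to $Q$, and $1/\pi_\alpha=O_p(1)$. For each fixed $t$, the argument of Step 2 gives

$$F(\theta+ts_n)=\frac{E_*\{g\,k(U-c)\,\rho(U-t\sqrt f)\}}{E_*\{g\,k(U-c)/\phi(U-t\sqrt f)\}}+o_p(1). \tag{A.11}$$

By (A.8), the denominator is bounded away from zero in probability.

Let $\mathbf U=\sum_{i\in O}\boldsymbol\psi(Z_i)$, whose first component is $U+o_p(1)$. We use the central limit theorem for sampling without replacement (Hájek 1960). Under Lindeberg's condition, it shows that the law of $\mathbf U-\sqrt f\,\mathbf W$ given the data approaches $N\{0,(1-f)\mathbf I\}$ in probability.

In (A.11), we may replace $g$ by $q(\mathbf Y)$, where $\mathbf Y=(\mathbf W-\sqrt f\,\mathbf U)/\sqrt{1-f}$. For bounded $c$ the integrands are then bounded and almost everywhere continuous, and $(\mathbf W,c)$ is tight. So both expectations may be computed under the normal law, with error $o_p(1)$.

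Now let $h\to\infty$. The variable $\eta'=\eta/h$ has a fixed law on $(-1,1)$, and $k(U-c)\to1-|\eta'|>0$. The function $1/\phi(U-t\sqrt f)$ is integrable under the normal law, because $U$ has variance $1-f<1$. By dominated convergence, the window factor cancels from the ratio. This convergence is uniform for $(\mathbf W,U_0,\eta')$ in compact sets.

It remains to identify the limit. Consider independent normal vectors $\mathbf Y$ and $\mathbf U$ with identity covariances, whose first components have means $t\sqrt{1-f}$ and $t\sqrt f$. Put $\mathbf W=\sqrt{1-f}\,\mathbf Y+\sqrt f\,\mathbf U$. Let $\bar q(y)$ be the mean of $q(\mathbf Y)$ given $Y_1=y$ and $W_2,\ldots,W_r$. With $u(y)$ as in (3) and $W=W_1$, the density of $Y_1$ given $W_1$ is proportional to

$$\phi(y-t\sqrt{1-f})\,\phi\{u(y)-t\sqrt f\}.$$

This conditional law does not depend on $t$, and it is the normal law used above. The limit of (A.11) is therefore

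$$\frac{\int\Phi\{u(y)-t\sqrt f\}\,\bar q(y)\,\phi(y-t\sqrt{1-f})\,dy}{\int\bar q(y)\,\phi(y-t\sqrt{1-f})\,dy}.$$

This is the distribution function of $W_1$ given selection and $W_2,\ldots,W_r$, which is $F_\infty(t)$.

The function $F_\infty$ is continuous in $(t,\mathbf W)$ and decreases strictly from 1 to 0 in $t$. Since $F$ is also monotone, convergence on finite grids of $t$ implies convergence of the endpoints. This proves Theorem 3.

For Theorem 2(b), work on the event $\{\pi_\alpha\ge1/2\}$, where (A.11) again holds. Apply (A.1) to $\nu_\alpha$ with $\lambda=\log2$. On this event it gives $f\|\psi\|^2=1+o_p(1)$. It also shows that $W=\sqrt f\,T$ is tight, with bounds that do not depend on the rule or the distribution.

Because $|\psi_i|\le\kappa\to0$, Hájek's theorem applies. If $g$ is replaced by 1 in (A.11), then the preceding argument gives the limit $\Phi(W-t)$ as $h\to\infty$. Choose $h$ so that this approximation is as accurate as required on a finite grid of $t$, with probability at least $1-\epsilon/2$.

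For this $h$ and bounded $c$, restoring $g$ changes each expectation in (A.11) by at most a constant times $1-\pi_\alpha$. Hence, if $\delta$ is small and $\pi_\alpha\ge1-\delta$, the endpoints of $I$ are within $\epsilon z_as_n$ of $\theta+s_n(W\pm z_a)$, except on an event whose limiting probability is at most $\epsilon$. ∎
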